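\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tl}{\xrightarrow{\ \mathcal{L}\ }}
\newcommand{\tp}{\xrightarrow{\ \Prob\ }}
\newcommand{\Tlin}{T_{k,\mathrm{Lin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of asymptotic normality in the comparison of estimable parameters across many populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero-Madro\~nal, Sillero-Denamiel and Jim\'enez-Gamero proposed a test for the equality of an estimable parameter in $k$ populations. Their main theorem states that the statistic is asymptotically normal as $k\to\infty$. This paper gives a short proof that treats the null hypothesis and the alternatives together and needs no exact variance formula. It also shows that the statement needs a correction. Under the original hypotheses, normality holds if and only if the linear part of the statistic satisfies Lindeberg's condition, and an example shows that this can fail. The condition holds when the squared kernel is uniformly integrable, and also under the moment assumptions that those authors make to construct their test. Their results on variance estimation, level and power are recovered in full, without the requirement that the sample sizes be small compared with $k$.
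\end{abstract}

\section{Introduction}

The classical procedures for comparing several populations are calibrated for a fixed number $k$ of groups. When there are many groups, each with few observations, approximations with $k\to\infty$ are more appropriate. For the comparison of means, such approximations were obtained by \citet{BB}, \citet{AA} and \citet{AP}. The last of these papers reduces the problem to a sum of independent variables by projecting onto the samples. Means of functional data were treated by \citet{JF}, and variances by \citet{JVR}.

The work closest to the present one is that of \citet{RSJ}, hereafter RSJ, who allow the parameter $\theta_i$ of the $i$th population to be the expectation of an arbitrary kernel. They construct an unbiased estimator $T_k$ of the dispersion $D_k$ of $\theta_1,\ldots,\theta_k$, and split $T_k-D_k$ into a linear part $\Tlin$ and a remainder. Their Theorem~1, on which their level and power results rest, asserts that
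\begin{equation}
Z_k:=\frac{T_k-D_k}{\sqrt{\V(\Tlin)}}\tl Z,
\label{eq:clt}
\end{equation}
where $Z$ is standard normal. Their argument, the only one we know of, uses eight lemmas. It evaluates the covariance of two $U$-statistics by means of binomial identities, and then deals separately with the null hypothesis and with three kinds of alternatives.

In this paper the same decomposition is used, but the kernel is first centered in each population. The remainder is then a sum of uncorrelated terms in which the differences between the $\theta_i$ do not appear. The variance of the linear part is needed only up to constants. A count of index sets bounds it from above and the Cauchy--Schwarz inequality bounds it from below. The resulting single estimate replaces both the covariance computation and the four cases.

Theorem~1 of RSJ cannot be proved exactly as printed, because it is false under bounded second moments alone (Example~\ref{ex}). We prove that, under hypotheses weaker than theirs, \eqref{eq:clt} is \emph{equivalent} to Lindeberg's condition for $\Tlin$. This covers every instance in which their assertion is true. We also verify the condition for uniformly integrable squared kernels, and under the moment assumptions of their Proposition~1. The validity of their test is therefore not affected.

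The statistic, its decomposition and the variance estimator are due to RSJ, and the tools are classical. Bounding the moments of a $U$-statistic by counting overlapping index sets goes back to \citet{H} and \citet{GS}; see also \citet[Section~5.2]{S}. The lower bound uses the first Hoeffding projection in the manner of the Cram\'er--Rao and Bhattacharyya inequalities. Apart from elementary probability, the only result used without proof is the Lindeberg--Feller theorem, stated in Appendix~\ref{app}.

Section~\ref{sec:stat} fixes the notation, and Section~\ref{sec:dist} contains the main theorem and the counterexample. Sections~\ref{sec:var} and~\ref{sec:power} give the consequences for variance estimation and power. Section~\ref{sec:conc} concludes, and the proofs are collected in Section~\ref{sec:proofs}.

\section{Test statistic}
\label{sec:stat}

Let $h$ be a symmetric kernel of fixed degree $m\ge1$ on a measurable space. For each $k\ge2$ we observe $k$ independent random samples $X_{i1},\ldots,X_{in_i}$, $1\le i\le k$, with $n_i\ge 2m$. Both the populations and the sample sizes may change with $k$. Unless otherwise stated, limits refer to $k\to\infty$. Put
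\[
\theta_i=\E\{h(X_{i1},\ldots,X_{im})\},\qquad
\overline\theta=\frac1k\sum_{i=1}^k\theta_i,\qquad
d_i=\theta_i-\overline\theta,\qquad
D_k=\frac1k\sum_{i=1}^kd_i^2 .
\]
The null hypothesis is $H_0:\theta_1=\cdots=\theta_k$.

For a symmetric kernel $f$ of degree $m$ and an $m$-element set $A\subset\{1,\ldots,n_i\}$, let $f_{iA}$ be the value of $f$ at $(X_{ia})_{a\in A}$. Let $U_i(f)$ be the average of $f_{iA}$ over all such sets. Let $U_i(f,g)$ be the average of $f_{iA}\,g_{iB}$ over all ordered pairs of \emph{disjoint} such sets. The statistic of RSJ is
\[
T_k=\frac{k-1}{k^2}\sum_{i=1}^k\widehat{\theta_i^2}-\frac1{k^2}\sum_{i\ne j}\widehat\theta_i\widehat\theta_j,
\qquad \widehat\theta_i=U_i(h),\quad \widehat{\theta_i^2}=U_i(h,h).
\]
Define the centered variables $e_i=U_i(h-\theta_i)$ and $W_i=U_i(h-\theta_i,h-\theta_i)$. Since $U_i(f)$ is linear and $U_i(f,g)$ is bilinear,
\begin{equation}
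\widehat\theta_i=\theta_i+e_i,\qquad \widehat{\theta_i^2}=\theta_i^2+2\theta_ie_i+W_i .
\label{eq:center}
\end{equation}

The following conditions, taken from RSJ, are in force throughout.

\begin{assumption}
\label{A}
There are positive constants $C,M,\rho$ and numbers $n_0=n_0(k)\ge2m$ such that, for all $k$ and $i$,
\[
n_0\le n_i\le Cn_0,\qquad \E\{h^2(X_{i1},\ldots,X_{im})\}\le M,\qquad
\sigma_i^2:=\V\big[\E\{h(X_{i1},\ldots,X_{im})\mid X_{i1}\}\big]\ge\rho .
\]
\end{assumption}

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ depending only on $m,C,M,\rho$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The $L^p$ norm is denoted by $\|\cdot\|_p$ and the indicator function by $I(\cdot)$. The norm of a kernel is computed under the population being considered.

\section{Asymptotic distribution}
\label{sec:dist}

The first lemma expresses the decomposition of RSJ in terms of $e_i$ and $W_i$.

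\begin{lemma}
\label{lem:dec}
We have $T_k=D_k+\Tlin+R_k$, where
\[
\Tlin=\frac1k\sum_{i=1}^kL_{ik},\qquad L_{ik}=W_i+2d_ie_i,\qquad
R_k=-\frac1{k^2}\Big(\sum_{i=1}^kW_i+2\sum_{i<j}e_ie_j\Big).
\]
\end{lemma}

By \eqref{eq:center}, $L_{ik}=\widehat{\theta_i^2}-\theta_i^2-2\overline\theta(\widehat\theta_i-\theta_i)$, which is the definition used by RSJ. The variables $L_{1k},\ldots,L_{kk}$ are independent and centered. Put
\[
s_k^2=\sum_{i=1}^k\V(L_{ik}),\qquad V_k=s_k^2/k,\qquad\text{so that}\quad \V(\Tlin)=V_k/k .
\]
The next two lemmas determine the order of these quantities.

\begin{lemma}
\label{lem:mom}
Let $p\in\{2,4\}$. If $f$ and $g$ are symmetric kernels of degree $m$ with mean zero and finite $p$th moment under the $i$th population, then
\[
\|U_i(f)\|_p\lesssim n_0^{-1/2}\|f\|_p,\qquad \|U_i(f,g)\|_p\lesssim n_0^{-1}\|f\|_p\|g\|_p .
\]
\end{lemma}

\begin{lemma}
\label{lem:var}
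We have $\|L_{ik}\|_2\asymp w_i$, where $w_i=|d_i|/\sqrt{n_0}+1/n_0$.
\end{lemma}

Let $\nu_k=\max_id_i^2/\sum_id_i^2$, with $\nu_k=0$ under $H_0$. Squaring and summing in Lemma~\ref{lem:var} gives
\begin{equation}
V_k\asymp\frac{D_k}{n_0}+\frac1{n_0^2},\qquad\qquad
\frac{\max_i\V(L_{ik})}{s_k^2}\lesssim\nu_k+\frac1k .
\label{eq:scale}
\end{equation}
Thus the only restriction needed on the parameters is the following one, known in the theory of rank tests as Noether's condition.

\begin{assumption}
\label{B}
$\nu_k\to0$.
\end{assumption}

This includes all the cases considered by RSJ. Besides $H_0$, they allow two types of alternatives, in which for some positive constants $\delta,M'$ and all large $k$,
\begin{enumerate}[label=(\roman*)]
\item $D_k\ge\delta$, or
\item $a_kD_k\ge\delta$ and $a_k\max_id_i^2\le M'$, for a sequence $a_k\to\infty$.
\end{enumerate}
Since $d_i^2\le4M$, both give $\nu_k=O(1/k)$. Their further restrictions on the growth of $a_k$ and on $a_k/n_0$ will not be needed.

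\begin{theorem}
\label{thm:main}
Let Assumptions \ref{A} and \ref{B} hold.
\begin{enumerate}[label=(\alph*)]
\item We have $\V(R_k)/\V(\Tlin)\lesssim1/k$. Moreover, $Z_k\tl Z$ if and only if
\begin{equation}
\ell_k(\varepsilon):=\frac1{s_k^2}\sum_{i=1}^k\E\big\{L_{ik}^2\,I(|L_{ik}|>\varepsilon s_k)\big\}\to0\qquad\text{for every }\varepsilon>0 .
\label{eq:lind}
\end{equation}
\item Condition \eqref{eq:lind} holds, and hence $Z_k\tl Z$, if $h^2$ is uniformly integrable, that is, if
\begin{equation}
\omega(t):=\sup_{k,i}\big\|h(X_{i1},\ldots,X_{im})\,I\{|h(X_{i1},\ldots,X_{im})|>t\}\big\|_2\to0\qquad\text{as }t\to\infty .
\label{eq:ui}
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:ui} holds for bounded kernels, such as that of Spearman's rho. More generally, it holds if the moments of $|h|$ of some order greater than two are uniformly bounded. It follows from Assumption~\ref{A} alone when the populations are taken from a fixed finite set of distributions. In general, however, the hypotheses of Theorem~1 of RSJ do not imply \eqref{eq:clt}.

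\begin{example}
\label{ex}
Take $m=1$, $h(x)=x$, $n_i=2$ and any bounded sequence $\theta_1,\theta_2,\ldots$. Let $X_{ia}=\theta_i+Y_{ia}$, where the $Y_{ia}$ are independent and
\[
\Prob(Y_{ia}=i)=\Prob(Y_{ia}=-i)=\frac1{2i^2},\qquad \Prob(Y_{ia}=0)=1-\frac1{i^2}.
\]
Every population has variance one, so Assumption~\ref{A} holds. Here $e_i=(Y_{i1}+Y_{i2})/2$, $W_i=Y_{i1}Y_{i2}$ and $s_k^2=\sum_i(1+2d_i^2)\ge k$. By the Borel--Cantelli lemma, almost surely only finitely many $Y_{ia}$ are nonzero. By Lemma~\ref{lem:dec}, the sequence $k(T_k-D_k)$ is then almost surely bounded, and so
\[
Z_k=k(T_k-D_k)/s_k\to0\quad\text{almost surely}.
\]
The choice $\theta_i=0$ contradicts \eqref{eq:clt} under $H_0$. The choice $\theta_i=(-1)^i$ contradicts it under an alternative of type~(i).
\end{example}

The gap is in the proof of Lemma~5 of RSJ, where \eqref{eq:lind} is inferred from the convergence of each summand for fixed $i$. In the example with $\theta_i=0$, the $i$th expectation in \eqref{eq:lind} equals $I(i^2>\varepsilon\sqrt k)$. It tends to zero for each $i$, while its average over $i\le k$ tends to one.

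\begin{remark}
As a condition on the family from which the populations are taken, \eqref{eq:ui} cannot be weakened in general. Keep $h(x)=x$ and $n_i=2$, and take any family of distributions with mean zero and variance one over which $x^2$ is not uniformly integrable. For some $c>0$ and every $k$, the family has a member with $\E\{X^2I(X^2>2k)\}\ge c$. Give this distribution to all $k$ populations. Then $H_0$ holds, $s_k^2=k$, and
\[
\ell_k(1)\ge\E\{X^2I(X^2>2k)\}\,\E\{X^2I(X^2>1/2)\}\ge c/2 .
\]
Hence \eqref{eq:clt} fails, by Theorem~\ref{thm:main}(a).
\end{remark}

\begin{remark}
\label{rem:lyap}
From their Proposition~1 onwards, RSJ also assume that $\E|b_kL_{ik}|^{2+\tau}$ is uniformly bounded for some $\tau>0$. Depending on the case, $b_k=n_0$, or $b_k=\sqrt{n_0}$ under~(i), or $b_k=\sqrt{a_kn_0}$ under~(ii). For each choice, \eqref{eq:scale} gives $\liminf b_k^2V_k>0$. Therefore
\[
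\ell_k(\varepsilon)\le\frac{\sum_i\E|b_kL_{ik}|^{2+\tau}}{\varepsilon^\tau(kb_k^2V_k)^{1+\tau/2}}=O(k^{-\tau/2}).
\]
So \eqref{eq:lind} and \eqref{eq:clt} hold under the hypotheses of all their results about the test.
\end{remark}

\section{Variance estimation}
\label{sec:var}

To estimate $V_k$, RSJ use the sample variance $S_{\hat l}^2$, with divisor $k-1$, of the variables
\[
\hat l_{ik}=\widehat{\theta_i^2}-2\widehat\theta_i\cdot\frac1k\sum_{j=1}^k\widehat\theta_j,\qquad 1\le i\le k .
\]
Let $\Delta_k=(k-1)^{-1}\sum_i(d_i^2-D_k)^2$, which vanishes under $H_0$.

\begin{proposition}
\label{prop}
Under Assumptions \ref{A} and \ref{B} and condition \eqref{eq:lind}, $S_{\hat l}^2/(V_k+\Delta_k)\tp1$. If in addition $H_0$ holds, then $\sqrt k\,T_k/S_{\hat l}\tl Z$.
\end{proposition}

Let $\Phi$ be the distribution function of $Z$, let $0<\alpha<1$, and put $z_\alpha=\Phi^{-1}(\alpha)$. By the proposition, rejecting $H_0$ when $\sqrt k\,T_k>z_{1-\alpha}S_{\hat l}$ gives asymptotic level $\alpha$. In view of Remark~\ref{rem:lyap}, this contains Proposition~1 of RSJ and their result on the null distribution. Their condition $n_0/k\to0$ is not required.

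\section{Asymptotic power}
\label{sec:power}

Let $\mathcal P_k=\Prob(\sqrt k\,T_k>z_{1-\alpha}S_{\hat l})$, $\lambda_k=\sqrt k\,D_k/\sqrt{V_k}$ and $\gamma_k=\sqrt k\,n_0D_k$. By \eqref{eq:scale},
\begin{equation}
\lambda_k\asymp\frac{\gamma_k}{(1+\gamma_k/\sqrt k)^{1/2}},\qquad\text{and hence}\qquad
\frac{\gamma_k}{\sqrt{1+\gamma_k}}\lesssim\lambda_k\lesssim\gamma_k .
\label{eq:snr}
\end{equation}

\begin{theorem}
\label{thm:power}
Let Assumptions \ref{A} and \ref{B} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma_k\to\infty$, then $\mathcal P_k\to1$.
\item If \eqref{eq:lind} holds, then $\mathcal P_k-\Phi(z_\alpha+\lambda_k)\to0$.
\end{enumerate}
\end{theorem}

Under (i), $\gamma_k\ge\delta\sqrt k$ for large $k$. Under (ii), $\gamma_k$ has the exact order $\sqrt k\,n_0/a_k$. Each of the five scenarios in Theorem~2 of RSJ thus implies $\gamma_k\to\infty$, so part~(a) contains that theorem and needs only second moments. Part~(b) and \eqref{eq:snr} give their Proposition~2. Namely, the power tends to $\alpha$ if $\gamma_k\to0$, its limit points lie in $(\alpha,1)$ if $\gamma_k$ stays away from $0$ and $\infty$, and it tends to $\Phi(z_\alpha+\lambda)$ if $\lambda_k\to\lambda$.

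\section{Conclusions and future work}
\label{sec:conc}

The asymptotic theory of the test follows from the identity in Lemma~\ref{lem:dec} and the two-sided estimate in Lemma~\ref{lem:var}. Normality requires a condition on the tails, and \eqref{eq:lind} is the exact one. When it holds, the test is consistent precisely when $\sqrt k\,n_0D_k\to\infty$. The bound $\sigma_i^2\ge\rho$ enters only through the lower estimate in Lemma~\ref{lem:var}, which is therefore the step to revisit in order to allow degenerate kernels.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
Insert \eqref{eq:center} into $T_k$. The nonrandom terms add up to $D_k$, so
\begin{align*}
k^2(T_k-D_k)&=(k-1)\sum_i(W_i+2\theta_ie_i)-2\sum_i(k\overline\theta-\theta_i)e_i-\sum_{i\ne j}e_ie_j\\
&=k\sum_i(W_i+2d_ie_i)-\sum_iW_i-2\sum_{i<j}e_ie_j. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
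Write $n=n_i$. Let $r=1$ and $\kappa=\|f\|_p$ for the first statistic, and let $r=2$ and $\kappa=\|f\|_p\|g\|_p$ for the second. The statistic is an average of $N$ terms, each of $L^p$ norm $\kappa$. Here $N\ge\binom{n-m}{m}^r\ge\{n/(2m)\}^{rm}$.

Its $p$th power is an average of $N^p$ products, each indexed by $q=rp$ sets $A_1,\ldots,A_q$. By H\"older's inequality, each product has expectation at most $\kappa^p$. The expectation is zero if some $A_j$ is disjoint from all the other sets, since the corresponding factor is centered and independent of the rest. Otherwise every $A_j$ contains a shared index. In that case, with $\mu(a)$ the number of $j$ such that $a\in A_j$,
\[
|A_1\cup\cdots\cup A_q|=\sum_{j=1}^q\sum_{a\in A_j}\frac1{\mu(a)}\le q\Big(m-\frac12\Big)=:u .
\]
There are at most $n^u2^{qu}$ such choices of the sets: list $u$ indices that cover the union, and then select each $A_j$ from the list. Hence the $p$th moment is at most $\kappa^pn^u2^{qu}/N^p\lesssim\kappa^pn^{-rp/2}$. Since $p$ is even and $n\ge n_0$, the result follows.
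\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Omit the indices $i$ and $k$, so that $L=W+2de$ and $n\asymp n_0$. Put $g=h-\theta$. Lemma~\ref{lem:mom} gives
\begin{equation}
\|e\|_2\lesssim n_0^{-1/2},\qquad \|W\|_2\lesssim n_0^{-1},
\label{eq:eW}
\end{equation}
which proves the upper bound.

For the lower bound, let $\phi(x)=\E\{g(x,X_2,\ldots,X_m)\}$ and $\xi_a=\phi(X_a)/\sigma$. The $\xi_a$ are independent, with mean zero and variance one. Let $A,B$ be disjoint $m$-element sets and let $a\ne b$. By independence,
\[
\E(g_A\xi_a)=\sigma I(a\in A),\qquad \E(g_Ag_B\xi_a)=0 .
\]
Likewise, $\E(g_Ag_B\xi_a\xi_b)$ equals $\sigma^2$ if one of $a,b$ lies in $A$ and the other in $B$, and equals zero otherwise. Therefore $G=\sum_a\xi_a$ and $H=\sum_{a<b}\xi_a\xi_b$ satisfy
\[
\E(LG)=2dm\sigma,\qquad \E(WH)=m^2\sigma^2,\qquad \|G\|_2=\sqrt n,\qquad \|H\|_2\le n .
\]
Since $\sigma^2\ge\rho$, the Cauchy--Schwarz inequality gives $|d|/\sqrt{n_0}\lesssim\|L\|_2$ and $1/n_0\lesssim\|W\|_2$. Finally,
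\[
\|W\|_2\le\|L\|_2+2|d|\,\|e\|_2\lesssim\|L\|_2+|d|/\sqrt{n_0}\lesssim\|L\|_2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The variables $W_i$ and $e_ie_j$, $i<j$, are centered and pairwise uncorrelated, because the samples are independent. By \eqref{eq:eW}, each has variance $\lesssim n_0^{-2}$. Together with \eqref{eq:scale}, this gives
\[
\E(R_k^2)\lesssim\frac1{k^2n_0^2}\lesssim\frac{V_k}{k^2}=\frac{\V(\Tlin)}k .
\]
Hence $Z_k-s_k^{-1}\sum_iL_{ik}\to0$ in $L^2$. By \eqref{eq:scale} and Assumption~\ref{B}, $\max_i\V(L_{ik})/s_k^2\to0$. The equivalence now follows from the Lindeberg--Feller theorem.

(b) Fix $t\ge1$. In the $i$th population write $h-\theta_i=f+g$, where $f$ and $g$ are the kernels $hI(|h|\le t)$ and $hI(|h|>t)$ minus their respective means. Then $|f|\le2t$, $\|f\|_2\le\sqrt M$ and $\|g\|_2\le\omega(t)$. By bilinearity, $L_{ik}=L_i'+L_i''$, with
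\[
L_i'=U_i(f,f)+2d_iU_i(f),\qquad L_i''=U_i(g,h-\theta_i)+U_i(f,g)+2d_iU_i(g).
\]
Lemma~\ref{lem:mom} gives $\|L_i'\|_4\lesssim t^2w_i$ and $\|L_i''\|_2\lesssim\omega(t)w_i$. For real $x,y$ and $c>0$, considering the cases $|x|\le|y|$ and $|x|>|y|$ shows that
\[
(x+y)^2I(|x+y|>c)\le4y^2+16x^4/c^2 .
\]
Apply this with $x=L_i'$, $y=L_i''$ and $c=\varepsilon s_k$. By Lemma~\ref{lem:var} and \eqref{eq:scale},
\[
\ell_k(\varepsilon)\lesssim\omega(t)^2\,\frac{\sum_iw_i^2}{s_k^2}+\frac{t^8}{\varepsilon^2}\,\frac{\sum_iw_i^4}{s_k^4}
\lesssim\omega(t)^2+\frac{t^8}{\varepsilon^2}\Big(\nu_k+\frac1k\Big).
\]
Let $k\to\infty$ and then $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Write $S(x_i)$ for the sample standard deviation of $x_1,\ldots,x_k$. It is a seminorm on $\mathbb R^k$ that vanishes on constant vectors. Let $\overline e=k^{-1}\sum_ie_i$ and $S_l=S(L_{ik}+d_i^2)$. By \eqref{eq:center},
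\[
\hat l_{ik}=L_{ik}+d_i^2-2\overline e\,(d_i+e_i)-\overline\theta(\overline\theta+2\overline e).
\]
The last term does not depend on $i$, so $|S_{\hat l}-S_l|\le2|\overline e|\,S(d_i+e_i)$. The Cauchy--Schwarz inequality, \eqref{eq:eW} and \eqref{eq:scale} give
\begin{equation}
\E|S_{\hat l}-S_l|\lesssim\frac1{\sqrt{kn_0}}\Big(D_k+\frac1{n_0}\Big)^{1/2}\lesssim\sqrt{V_k/k}.
\label{eq:plug}
\end{equation}
It therefore suffices to prove the first assertion for $S_l$. With $Y_i=L_{ik}/s_k$,
\begin{equation}
S_l^2=\frac{kV_k}{k-1}\Big\{\sum_iY_i^2-\frac1k\Big(\sum_iY_i\Big)^2\Big\}+\Delta_k+\frac2{k-1}\sum_i(d_i^2-D_k)L_{ik}.
\label{eq:Sl}
\end{equation}
By \eqref{eq:scale}, the last term has second moment at most
\[
\frac{4\Delta_k}{k-1}\max_i\V(L_{ik})\lesssim\Big(\nu_k+\frac1k\Big)\Delta_kV_k=o\{(V_k+\Delta_k)^2\}.
\]
Since $\E(\sum_iY_i)^2=1$, it remains to show that $\sum_iY_i^2\tp1$. This is the easy half of Raikov's theorem, and the usual argument is as follows. The sum $\sum_iY_i^2I(|Y_i|\le\varepsilon)$ has variance at most $\varepsilon^2$. The complementary sum is nonnegative and has mean $\ell_k(\varepsilon)$. Thus $\E|\sum_iY_i^2-1|\le\varepsilon+2\ell_k(\varepsilon)$ for every $\varepsilon>0$, and \eqref{eq:lind} applies.

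The second assertion follows from Theorem~\ref{thm:main} and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
The test rejects exactly when
\begin{equation}
Z_k+\lambda_k>z_{1-\alpha}S_{\hat l}/\sqrt{V_k}.
\label{eq:rej}
\end{equation}
Also,
\begin{equation}
\Delta_k\le\frac1{k-1}\sum_id_i^4\le\frac{\nu_k(kD_k)^2}{k-1}\le2\nu_k\lambda_k^2V_k .
\label{eq:Delta}
\end{equation}

(a) By \eqref{eq:snr}, $\lambda_k\to\infty$. Relations \eqref{eq:plug} and \eqref{eq:Sl} were obtained without using \eqref{eq:lind}, and the second shows that $\E(S_l^2)=V_k+\Delta_k$. With \eqref{eq:Delta}, they give
\[
\E(S_{\hat l})/\sqrt{V_k}\lesssim1+\sqrt{\nu_k}\,\lambda_k=o(\lambda_k).
\]
The bound on $R_k$ in Theorem~\ref{thm:main}(a) gives $\E(Z_k^2)\lesssim1$. After division by $\lambda_k$, the left side of \eqref{eq:rej} tends in probability to $1$ and the right side to $0$.

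(b) By passing to subsequences, we may assume that $\lambda_k\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $\gamma_k\to\infty$ by \eqref{eq:snr}, and (a) applies. If $\lambda<\infty$, then \eqref{eq:Delta} gives $\Delta_k/V_k\to0$, so $S_{\hat l}/\sqrt{V_k}\tp1$ by Proposition~\ref{prop}. Since $Z_k\tl Z$, the probability of \eqref{eq:rej} tends to $\Phi(z_\alpha+\lambda)$.
\end{proof}

\appendix

\section{The Lindeberg--Feller theorem}
\label{app}

The theorem is used in the following form; see \citet[Theorem~5.12]{K}. For each $k$, let $Y_{1k},\ldots,Y_{kk}$ be independent centered random variables with $\sum_i\V(Y_{ik})=1$, and suppose that $\max_i\V(Y_{ik})\to0$. Then $\sum_iY_{ik}\tl Z$ if and only if $\sum_i\E\{Y_{ik}^2I(|Y_{ik}|>\varepsilon)\}\to0$ for every $\varepsilon>0$.

\end{document}
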